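# Sharp Error Bounds and Optimal Constraint Counts for the Generalized Reduced Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate linear program (ALP) of a Markov decision process (MDP) has few variables but one constraint for each state-action pair. The generalized reduced linear program (GRLP) replaces these constraints by a few nonnegative combinations. Its known error bounds contain a constraint approximation term. Unless the variables are artificially bounded, this term is infinite whenever there are fewer constraints than vertices of the convex hull of the feature vectors. For quadratic features every state is a vertex.

In this paper we prove an error bound for any GRLP that improves the earlier bounds, has best possible constants, and remains finite with far fewer constraints. We characterize the constraint reductions whose error is proportional to the best approximation error $\epsilon$ in every MDP. For any $k\ge3$ features, $d$ actions, discount factor $\alpha$ and $\theta\in(0,\frac12]$, we show that $d\,(C/(\theta^2(1-\alpha)))^{(k-2)/2}$ constraints and a small change to the objective give error at most $(6+30\theta)\epsilon/(1-\alpha)$. The constraints are chosen without knowledge of the rewards or transitions, and for fixed $\theta$ their number is optimal up to the constant $C$. For the polynomial features used in controlled queues, the optimal number is of order $d\,k^{3/2}/\sqrt{1-\alpha}$.

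## 1 Introduction

The optimal value function $J^*$ of an MDP is usually too large to compute, so it is approximated in the span of $k$ features. The ALP [16, 4] does this with an error of at most $2/(1-\alpha)$ times the best approximation error $\epsilon$. With $n$ states and $d$ actions, however, it has $nd$ constraints. One therefore solves a reduced linear program (RLP), which keeps some of them, or a GRLP, which keeps $m$ nonnegative combinations of them.

Lakshminarayanan and Bhatnagar [10] introduced the GRLP and bounded its error by $(6\epsilon+2\Delta)/(1-\alpha)$, where $\Delta$ measures the effect of reducing the constraints. Later work [11, 17] controls such a term when the retained states form a *core set*, meaning that their feature vectors contain all the others in their convex hull. A core set may have to contain every state. For general features, these results do not show that any substantial reduction preserves an error of order $\epsilon/(1-\alpha)$.

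Our contributions are as follows.

1. We prove a family of error bounds, indexed by $\lambda\in[0,1)$, for any GRLP. The member $\lambda=0$ already improves the bounds of [10, 11]. Members with $\lambda>0$ can be finite when those bounds are infinite. Every member is sharp.
2. We define a covering index that depends on neither the rewards nor the transitions. For positive state weights, a GRLP has error proportional to $\epsilon$ in every MDP if and only if its index is below $1$. We find the exact worst-case factor as a function of the index.
3. We remove the constraint approximation term for arbitrary features, using a number of constraints that is independent of $n$ and $\epsilon$. A lower bound matches this number up to a constant in the base of the power. The exponent of $1/(1-\alpha)$ cannot be lowered even if the transition kernel is known.
4. For polynomial features on a queue we give explicit constraints, whose number has the optimal order in $d$, $k$ and $1/(1-\alpha)$ simultaneously.

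Sections 2 and 3 give background and earlier work. Section 4 states and discusses the results, and Section 5 treats queues. Full proofs are in the appendix.

## 2 Markov Decision Processes (MDPs)

**The MDP Model:** The state set $S$ has $n$ elements and the action set $A$ has $d$ elements. Action $a$ has a transition matrix $P_a$ and a reward vector $g_a\in\mathbb R^n$. The discount factor is $\alpha\in(0,1)$.

**Policy:** A policy is a map $u:S\to A$, and $P_u$ is its transition matrix.

**The Bellman Equation and Operator:** Put $T_aJ=g_a+\alpha P_aJ$ and $TJ=\max_aT_aJ$. Maxima and inequalities of vectors are componentwise. We use three standard facts [14]: $J^*$ is the unique fixed point of $T$; $J\ge TJ$ implies $J\ge J^*$; and some policy $u^*$ satisfies $(T_{u^*(s)}J^*)(s)=J^*(s)$ for all $s$.

**Linear Function Approximation:** The $n\times k$ feature matrix $\Phi$ has rows $\phi(s)^\top$ and column span $\mathcal V$. We use $J=\Phi r\in\mathcal V$ as the optimization variable.

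## 3 Approximate Linear Programming

Let $c$ be a probability distribution on $S$, and let $\|f\|_{1,c}=\sum_sc(s)|f(s)|$. The ALP is
$$\min\{c^\top J:\ J\in\mathcal V,\ J\ge TJ\},$$
and $\tilde J_c$ denotes one of its solutions. As in [4, 11], we allow a Lyapunov weight.

**Assumption 1.** There are a strictly positive $\psi\in\mathcal V$ and a number $\beta\in(0,1)$ such that $\alpha P_a\psi\le\beta\psi$ for all $a$.

The *unweighted case* is $\psi=\mathbf 1\in\mathcal V$ and $\beta=\alpha$. It is the setting of [10] and places no restriction on the MDP. Define
$$\|f\|_{\infty,\psi}=\max_s\frac{|f(s)|}{\psi(s)},\qquad \epsilon=\min_{J\in\mathcal V}\|J^*-J\|_{\infty,\psi},$$
and let $J^\circ\in\mathcal V$ attain this minimum.

**Theorem 1** (de Farias and Van Roy [4]). $\ \|J^*-\tilde J_c\|_{1,c}\le 2(c^\top\psi)\,\epsilon/(1-\beta)$.

### 3.1 Related Work

**Constraint sampling:** The guarantee of [5] uses a sampling distribution defined through an optimal policy. It also depends on the worst error over an auxiliary bounded set.

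**The GRLP:** The main theorem of [10] bounds the error of a GRLP solution $\hat J_c$ by
$$\|J^*-\hat J_c\|_{1,c}\le\frac{6\epsilon+2\Delta}{1-\alpha}.\tag{1}$$
Lakshminarayanan, Bhatnagar and Szepesvári [11, Theorem IV.1] refine this to
$$\|J^*-\hat J_c\|_{1,c}\le\frac{c^\top\psi}{1-\beta}\,(5\epsilon+2\Delta').\tag{2}$$
The terms $\Delta$ and $\Delta'$ are recalled in Section 4.2. The authors of [11] control $\Delta'$ through a core set, and point out that for the features $(1,s,s^2)$ the only core set is $S$. For a variant of the RLP on a core set, Shariff and Szepesvári [17] bound the error at a query state by $10\alpha\epsilon/(1-\alpha)$ and give an efficient planner.

**Other works:** In approximate value iteration, it is known that slight extrapolation beyond a set of representative states can be tolerated [18, 20]. Our covering condition is a counterpart of that idea for linear programs. Martinelli et al. [12] design the objective of a sampled program to make it bounded, and leave performance bounds for future study. The exponent in our constraint count comes from the approximation of convex bodies by polytopes [6, 2]. We use the theorem of Naszódi, Nazarov and Ryabogin [13].

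**Open Questions:** These results leave three questions, which we answer below.

- Is there a useful bound for a GRLP that has neither a core set nor an auxiliary bounded set?
- Which constraint reductions work for every MDP, and with what constant?
- How many constraints are needed for general features?

## 4 Generalized Reduced Linear Program

Let $W\in\mathbb R_+^{nd\times m}$ have nonzero columns $w_1,\dots,w_m$, scaled to be probability distributions on $S\times A$. Put
$$\mu_i(s)=\sum_aw_i(s,a),\qquad H_i(J)=\sum_{s,a}w_i(s,a)(T_aJ)(s).$$
The GRLP is
$$\min\{c^\top J:\ J\in\chi,\ \ \mu_i^\top J\ge H_i(J)\ \text{ for } i=1,\dots,m\},\tag{3}$$
where $\chi\subseteq\mathcal V$ contains $\tilde J_c$. We write $\hat J_c$ for any solution. The *RLP on* $S_0\subseteq S$ is the GRLP that keeps the $d|S_0|$ constraints of the states in $S_0$.

For a nonzero vector $\mu\ge0$, write $\langle f\rangle_\mu=\mu^\top f/\mu^\top\psi$. This is a weighted average of $f/\psi$. The earlier analyses compare functions at one state at a time. We instead move each state slightly towards $c$, where the objective already controls the solution.

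**Definition 2.** Let $\mathcal F=\{J\in\chi+\mathbb R_+\psi:\ \mu_i^\top J\ge H_i(J^*)\text{ for all }i\}$. For $\lambda\in[0,1)$ put $\delta=\lambda(1-\beta)$. The *constraint error at level* $\lambda$ is
$$\eta_\lambda=\sup_{J\in\mathcal F}\ \max_{s}\Big[(1-\delta)\frac{J^*(s)-J(s)}{\psi(s)}+\delta\,\langle J^*-J\rangle_c\Big]_+ .\tag{4}$$

**Definition 3.** Let $\mathcal C=\{f\in\mathcal V:\min_sf(s)=0\}$. For a policy $u$, let $I(u)$ be the set of $i$ for which $w_i$ is supported on $\{(s,u(s)):s\in S\}$. The *covering index* $\Lambda(W,c)$ is the least $\lambda\ge0$ such that, for every policy $u$ and every $f\in\mathcal C$,
$$\langle f\rangle_{\mu_i}\le\lambda(1-\beta)\langle f\rangle_c\quad\text{for some }i\in I(u).\tag{5}$$
It is $\infty$ if there is no such $\lambda$.

**Remark 1.**

1. An average is at most a maximum, so $\eta_\lambda$ is nonincreasing in $\lambda$.
2. Consider the unweighted RLP on $S_0$, and put $K=\operatorname{conv}\phi(S)$ and $z=\Phi^\top c$. For $\lambda\le1$, comparing the minima of linear functions shows that $\Lambda\le\lambda$ if and only if
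$$z+\big(1-\lambda(1-\alpha)\big)(K-z)\subseteq\operatorname{conv}\phi(S_0).$$
Core sets are thus the case $\Lambda=0$. The condition $\Lambda<1$ asks only for a copy of $K$ shrunk about $z$ by some factor greater than $\alpha$.

### 4.1 Main Result

**Theorem 4.** For every GRLP, every solution $\hat J_c$ and every $\lambda\in[0,1)$,
$$\|J^*-\hat J_c\|_{1,c}\ \le\ \frac{1+\lambda}{1-\lambda}\,\|J^*-\tilde J_c\|_{1,c}+\frac{2(c^\top\psi)\,\eta_\lambda}{(1-\lambda)(1-\beta)}\ \le\ \frac{2c^\top\psi}{1-\beta}\cdot\frac{(1+\lambda)\epsilon+\eta_\lambda}{1-\lambda}.\tag{6}$$
The first inequality is sharp. Fix $\alpha$, $\lambda$ and $E,\eta\ge0$. Over unweighted instances with $\|J^*-\tilde J_c\|_{1,c}\le E$ and $\eta_\lambda\le\eta$, the supremum of the error equals
$$\frac{1+\lambda}{1-\lambda}E+\frac{2\eta}{(1-\lambda)(1-\alpha)}.$$

From now on $\chi=\mathcal V$ unless stated otherwise. The next result identifies when the constraint approximation term can be dropped.

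**Theorem 5.**

(a) If $\Lambda(W,c)\le\lambda<1$, then the GRLP has a solution, and every solution satisfies
$$\|J^*-\hat J_c\|_{1,c}\le\Big(1+\frac{3+\lambda}{1-\lambda}\cdot\frac{1+\beta}{1-\beta}\Big)(c^\top\psi)\,\epsilon,\qquad |c^\top(J^*-\hat J_c)|\le\frac{2(c^\top\psi)\,\epsilon}{1-\beta}.\tag{7}$$

(b) In the unweighted case, the factor in the first inequality is the best possible for every $\alpha$ and $\lambda$.

(c) In the unweighted case, suppose that $c$ is strictly positive and $\Lambda(W,c)\ge1$. Then there is an MDP with $\epsilon=0$ whose GRLP is unbounded or has a solution with positive error.

To state the lower bounds, call a pair $(W,c)$ *consistent* if $J^*$ solves (3) in every MDP on $S,A$ with discount factor $\alpha$ and $\epsilon=0$. Any guarantee that a solution exists and has error $O(\epsilon)$, in any norm and with any constant, implies consistency.

**Theorem 6.** Let $k\ge3$.

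(a) There is an absolute constant $C$ with the following property. Given only $\Phi,\psi,\beta$ and $\theta\in(0,\frac12]$, one can choose a vector $\nu\ge0$ with $\nu^\top\psi=1$ and a set $S_0\subseteq S$ with
$$|S_0|\le\Big(\frac{C}{\theta^2(1-\beta)}\Big)^{(k-2)/2}$$
so that the following holds for every $c$ and every MDP satisfying Assumption 1. The RLP on $S_0$ with objective weights $c'=c+\theta(c^\top\psi)\nu$ has a solution, and every solution $\hat J$ satisfies
$$\|J^*-\hat J\|_{1,c}\le\frac{(6+30\theta)(c^\top\psi)\,\epsilon}{1-\beta}.\tag{8}$$

(b) In the unweighted case, for every $\alpha$ and $d$ there is a feature matrix for which every consistent pair has
$$m\ge d\,\big(16(1-\alpha)\big)^{-(k-2)/2}.$$

(c) In the unweighted case, for every $\alpha$ there are a feature matrix and one deterministic transition kernel with $2k-3$ actions such that consistency for that kernel alone requires
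$$m\ge\big((k-2)(1-\alpha)\big)^{-(k-2)/2}.$$

**Outline of the proofs:** Let $M$ be the largest weighted amount by which $\hat J_c$ falls below $J^*$. One Bellman step reduces this deficit to $\beta M$, so that $\hat J_c+\beta M\psi\in\mathcal F$. This leaves a margin of $(1-\beta)M$. We spend a fraction $\lambda$ of the margin on moving the worst state towards $c$, and the remainder bounds $M$. This gives Theorem 4, and a similar argument gives Theorem 5(a).

For Theorem 6(a), we cover a shrunken feature hull by a polytope with few vertices. The lower bounds use MDPs with $J^*=0$ in which a missing constraint leaves a feasible direction of descent. Appendix A contains the full proofs.

### 4.2 Result Discussion

**Error Terms:** In [10], $\Delta=\|\Gamma\bar J-\tilde\Gamma\bar J\|_\infty$, where $\bar J=\Gamma J^*$ and
$$(\Gamma J)(s)=\inf\{J'(s):J'\in\chi,\ J'\ge TJ\},$$
$$(\tilde\Gamma J)(s)=\inf\{J'(s):J'\in\chi,\ \mu_i^\top J'\ge H_i(J)\text{ for all }i\}.$$
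The proof of (1) uses that $\chi$ contains $J^\circ$ and is closed under adding constants, so we compare under these conditions. They give $J^*\le\bar J\le J^*+2\epsilon\mathbf 1$. For $J\in\mathcal F$, the vector $J+2\alpha\epsilon\mathbf 1$ is therefore admissible in the definition of $\tilde\Gamma\bar J$, and
$$J+2\alpha\epsilon\mathbf 1\ \ge\ \tilde\Gamma\bar J\ \ge\ \Gamma\bar J-\Delta\mathbf 1\ \ge\ J^*-\Delta\mathbf 1 .$$
Thus $\eta_0\le\Delta+2\alpha\epsilon$, and (6) at $\lambda=0$ gives (1) with $2+4\alpha$ in place of $6$.

In [11], $\chi=\mathcal V$ and $\Delta'=\|\Gamma J^*-\tilde\Gamma J^*\|_{\infty,\psi}$, subject to the note below. Since $\Gamma J^*\ge J^*$, we have $\eta_0\le\Delta'$. Hence (6) gives (2) with $2$ in place of $5$. If no constraint is removed, then $\eta_0=0$ and (6) returns the ALP error exactly.

(The arXiv version of [11] defines the relaxed envelope with $\mu_i^\top J^*$ in place of $H_i(J^*)$. The two definitions agree for an RLP on $S_0$. For general $W$ the form $H_i(J^*)$ is needed, as a one-state MDP in which $W$ keeps only the worse of two actions shows.)

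**Why positive levels matter:** Consider the unweighted case with $\chi=\mathcal V$. By duality, $(\tilde\Gamma J)(s)$ is finite only if $\phi(s)$ is a convex combination of the points $\Phi^\top\mu_i\in K$. So $\Delta=\Delta'=\infty$ whenever $m$ is less than the number of vertices of $K$. The table shows the resulting difference.

| Result | Error bound times $1-\alpha$ | Constraints, for worst-case features |
|---|---|---|
| ALP [4] | $2\epsilon$ | $nd$ |
| GRLP [10] | $6\epsilon+2\Delta$ | at least $n$ for a finite bound |
| GRLP [11] | $5\epsilon+2\Delta'$ | at least $n$ for a finite bound |
| Theorem 6 | $(6+30\theta)\epsilon$ | $d\,(C/(\theta^2(1-\alpha)))^{(k-2)/2}$ |

By Theorem 5, the exact worst-case factor for a core set is $(4+2\alpha)/(1-\alpha)$. For small $\theta$ and $\alpha$ near $1$, Theorem 6 loses almost nothing relative to this.

**Constraint sampling:** In the unweighted case, let $\sigma$ be any sampling distribution, for example $c$, and fix $\lambda<1$. Suppose that $\sigma$ gives mass at least $q>0$ to each set $\{s:f(s)\le\lambda(1-\alpha)c^\top f\}$ with $f\in\mathcal C$. These sets have the form $\{J\le0\}$ with $J\in\mathcal V$, so they form a class of VC dimension at most $k$. By the net theorem [9, 1], $O((k\log(2/q)+\log(1/\zeta))/q)$ independent samples meet all of them with probability at least $1-\zeta$. The RLP on the sampled states then satisfies (7). No optimal policy or bounded set is involved, although $q$ may be small.

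**The value of linear combinations:** In the unweighted case, combining constraints saves at most a factor $k$ in attaining a given covering index. The sets $I(u)$ of the $d$ constant policies are disjoint, so one of them has at most $m/d$ elements. For each $i$ in it, write $\Phi^\top\mu_i$ as a convex combination of at most $k$ feature vectors. The RLP on the corresponding states has at most $km$ constraints and an index no larger than $\Lambda(W,c)$.

**Scope:** Theorem 6(a) bounds the size of the program. It does not bound the time needed to find $S_0$ for unstructured features. The lower bounds concern constraints chosen before the rewards are seen, so they do not apply to adaptive planners such as that of [19].

## 5 Application to Controlled Queues

**Queuing Model:** As in [4, 10], the state is a queue length in $S=\{0,\dots,N\}$, where $N=n-1$. The upper bound below holds for arbitrary transitions and rewards on this set. The lower bound concerns the same class of MDPs, and is not restricted to birth-death dynamics.

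**Choice of $\Phi$:** We use the features $1,s,\dots,s^{k-1}$ of [10], in the unweighted case. For $k\ge3$, the function $(s-y)^2$ shows that every state $y$ is a vertex of $K$. With $\chi=\mathcal V$, the bounds (1) and (2) are thus infinite whenever $m<n$.

**Selection of $W$:** Fix $\theta\in(0,\frac12]$ and put
$$x(\omega)=\frac N2(1-\cos\omega),\qquad L=\Big\lceil\frac1\theta\sqrt{\frac{10k^3}{1-\alpha}}\Big\rceil .$$
Let $S_0$ consist of the floors and ceilings of $x(j\pi/L)$ for $j=0,\dots,L$. The two endpoints are integers, so $|S_0|\le2L$. Let $\nu$ put mass $1/k$ on an integer nearest to $x((2j-1)\pi/(2k))$, for each $j=1,\dots,k$.

**Theorem 7.**

(a) If $N\ge8k^3$, then for every MDP on $S$ and every $c$, the RLP on $S_0$ with weights $c+\theta\nu$ has a solution. Every solution $\hat J$ satisfies $\|J^*-\hat J\|_{1,c}\le(6+30\theta)\epsilon/(1-\alpha)$.

(b) There are absolute constants $c_0>0$ and $\alpha_0<1$ with the following property. If $k\ge4$, $\alpha\ge\alpha_0$, and $N$ is sufficiently large in terms of $k$ and $\alpha$, then every consistent pair has $m\ge c_0\,d\,k^{3/2}/\sqrt{1-\alpha}$.

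The larger experiment in [10] has $k=4$, $\alpha=0.98$ and $n=10^4$. With $\theta=\frac12$, part (a) uses at most $716$ states, and the same number suffices for every larger buffer.

**Remark 2.** The change to the objective cannot be omitted in general. If $k\ge5$ and $c$ is concentrated on the empty queue, then every consistent pair $(W,c)$ has $m\ge n-1$. This is proved at the end of the appendix.

## 6 Conclusion

We proved a sharp error bound for the GRLP that does not require the constraints to cover the whole feature hull. Covering a copy shrunk by any factor greater than $\alpha$ suffices, and this threshold is exact. The number of constraints needed for general features is therefore independent of the number of states, and it grows as $(1-\alpha)^{-(k-2)/2}$. For polynomial features in one variable it grows only as $k^{3/2}/\sqrt{1-\alpha}$. Explicit constructions for other structured features remain to be found.

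## A Proofs

### A.1 The error bounds

Put $B=\frac{1+\beta}{1-\beta}\epsilon$. The following lemma is standard; part (ii) is the construction of [4].

**Lemma 8.**

(i) If $J\le J'+t\psi$ with $t\ge0$, then $T_aJ\le T_aJ'+\beta t\psi$ and $H_i(J)\le H_i(J')+\beta t\,\mu_i^\top\psi$.

(ii) The vector $J^\circ+B\psi$ is feasible for the ALP. Every vector feasible for the ALP satisfies the $m$ inequalities in (3).

**Proof:** Part (i) follows from $P_a\ge0$ and Assumption 1. For (ii), note that $J^\circ+B\psi\le J^*+(B+\epsilon)\psi$. Hence
$$T_a(J^\circ+B\psi)\le J^*+\beta(B+\epsilon)\psi\le J^\circ+(\epsilon+\beta B+\beta\epsilon)\psi=J^\circ+B\psi .$$
The last assertion holds because $W\ge0$. ∎

**Proof of (6):** Let $e=\hat J_c-J^*$ and $E=\|J^*-\tilde J_c\|_{1,c}$. The vector $\tilde J_c$ is feasible for (3) and satisfies $\tilde J_c\ge J^*$, so $c^\top e\le E$. Put $M=\max_s(-e(s)/\psi(s))$. If $M\le0$, then $\|e\|_{1,c}=c^\top e\le E$ and the first inequality holds.

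Suppose that $M>0$. Since $J^*\le\hat J_c+M\psi$, Lemma 8 gives
$$H_i(J^*)\le H_i(\hat J_c)+\beta M\mu_i^\top\psi\le\mu_i^\top(\hat J_c+\beta M\psi).$$
Thus $\hat J_c+\beta M\psi\in\mathcal F$. Evaluating (4) at this vector and at a state attaining $M$ gives
$$(1-\delta-\beta)M-\delta\langle e\rangle_c\le\eta_\lambda .$$
Since $1-\delta-\beta=(1-\lambda)(1-\beta)$ and $c^\top e\le E$, it follows that
$$M\,c^\top\psi\le\frac{\lambda E}{1-\lambda}+\frac{(c^\top\psi)\,\eta_\lambda}{(1-\lambda)(1-\beta)}.$$
Finally $|e|\le e+2M\psi$, so $\|e\|_{1,c}\le E+2Mc^\top\psi$. This proves the first inequality. The second follows from Theorem 1. ∎

**Proof of Theorem 5(a):** Let $J$ be any feasible point of (3) with $c^\top J\le c^\top(J^\circ+B\psi)$. Such points exist by Lemma 8. Put
$$f=J-J^\circ,\qquad t=\langle f\rangle_c\le B,\qquad M=\max_s\big(-f(s)/\psi(s)\big).$$
We claim that
$$|t|\le B,\qquad\|f\|_{1,c}\le\frac{3+\lambda}{1-\lambda}\,B\,c^\top\psi.\tag{9}$$
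If $M\le0$, then $f\ge0$ and both statements are immediate.

Suppose that $M>0$. For $i\in I(u^*)$ we have $H_i(J^*)=\mu_i^\top J^*$. Also $J^*\le J+(M+\epsilon)\psi$. Lemma 8 and the feasibility of $J$ therefore give
$$\mu_i^\top(J^\circ-\epsilon\psi)\le H_i(J^*)\le\mu_i^\top J+\beta(M+\epsilon)\mu_i^\top\psi .$$
After rearranging, this reads
$$\langle f+M\psi\rangle_{\mu_i}\ge(1-\beta)(M-B)\qquad\text{for all }i\in I(u^*).$$
Now $f+M\psi\in\mathcal C$, so (5) yields
$$M-B\le\lambda(t+M).$$
Since $t\le B$, we obtain $M\le\frac{1+\lambda}{1-\lambda}B$. Since $t+M\ge0$ and $\lambda<1$, we also obtain $t\ge-B$. Together with $\|f\|_{1,c}\le(t+2M)c^\top\psi$, this proves (9).

By (9), the feasible linear program (3) is bounded below, so it has a solution. Every solution satisfies (9). Adding $\|J^*-J^\circ\|_{1,c}\le\epsilon\,c^\top\psi$ and using $B+\epsilon=2\epsilon/(1-\beta)$ gives (7). ∎

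### A.2 Sharpness

**Proof of sharpness in Theorem 4, and of Theorem 5(b):** Let $0<\tau<\frac12$, $\tau'=\tau+\tau^2$ and $\delta=\lambda(1-\alpha)$. Take five states with features $(1,x_s)$, where
$$(x_1,\dots,x_5)=(0,\ \delta\tau,\ \tau',\ \tau',\ 1).$$
There is one action. State $2$ moves to $1$, state $3$ moves to $4$, and the other states are absorbing. Let $c(1)=1-\tau$, $c(5)=\tau$ and $S_0=\{2,3,5\}$. Given $h\in\mathbb R^5$ with $h_5=0$, choose the rewards $g=h-\alpha Ph$, so that $J^*=h$.

In this proof, regard each $J\in\mathcal V$ as an affine function of the position $x$. The RLP minimizes $J(\tau)$ subject to
$$J(\lambda\tau)\ge-U,\qquad J(\tau')\ge V,\qquad J(1)\ge0,$$
where $U=\frac{\alpha h_1-h_2}{1-\alpha}$ and $V=\frac{h_3-\alpha h_4}{1-\alpha}$.

Assume that $U,V,h_1\ge0$. The line that makes the first two constraints tight is nondecreasing, so it satisfies the third. It is the unique solution $\hat J$, because $\lambda\tau<\tau<\tau'$. As $\tau\to0$,
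$$\hat J(0)\to-\frac{U+\lambda V}{1-\lambda},\qquad\tau\hat J(1)\to\frac{U+V}{1-\lambda}.$$
Consequently
$$\|J^*-\hat J\|_{1,c}\to h_1+\frac{2U+(1+\lambda)V}{1-\lambda}.\tag{10}$$

For Theorem 5(b), take $h=(\epsilon,-\epsilon,\epsilon,-\epsilon,0)$. The best approximation error is exactly $\epsilon$, since states $3$ and $4$ have equal features and $\|h\|_\infty=\epsilon$. The set $\mathcal C$ consists of the nonnegative multiples of $x$ and of $1-x$, so $\Lambda=\lambda$. Here $U=V=B$, and (10) equals the first bound in (7).

For Theorem 4, take $h=(0,-\eta,(1-\alpha)E,0,0)$. Then (10) equals the claimed supremum. The constant function $E$ is feasible for the ALP and $c^\top h=0$, so the ALP error is at most $E$.

It remains to check that $\eta_\lambda\le\eta$. Every $J\in\mathcal F$ satisfies $J(\delta\tau)\ge-\eta$, $J(\tau')\ge h_3$ and $J(1)\ge0$. In particular, $J\ge-\eta$ on $[\delta\tau,1]$. The expression inside the brackets in (4) is
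$$(1-\delta)h_s-J\big((1-\delta)x_s+\delta\tau\big).$$
For $s\ne3$ it is at most $\eta$, because $h_s\le0$ and the argument of $J$ lies in $[\delta\tau,1]$. For $s=3$ it is at most $-\delta J(\tau)\le\eta$. ∎

### A.3 Necessary conditions

This subsection treats the unweighted case.

**Lemma 9.** Fix a transition kernel and a policy $u$. Give reward $0$ to the pairs $(s,u(s))$ and $-1$ to all other pairs. Then $J^*=0$ and $\epsilon=0$. If $J\in\mathcal V$ satisfies $\mu_i^\top(J-\alpha P_uJ)\ge0$ for all $i\in I(u)$, then $tJ$ is feasible for (3) for all sufficiently small $t>0$.

**Proof:** We have $T0=0$, so $J^*=0$. For $i\in I(u)$, the slack of constraint $i$ at $tJ$ is $t\mu_i^\top(J-\alpha P_uJ)\ge0$. Every other constraint has positive weight on a pair with reward $-1$, so its slack at $0$ is strictly positive. ∎

If all transitions lead to one state $y$ and $J=f-b\mathbf 1$, the condition of Lemma 9 becomes
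$$\mu_i^\top f\ge\alpha f(y)+(1-\alpha)b\qquad\text{for all }i\in I(u).\tag{11}$$

**Corollary 10.** If $(W,c)$ is consistent, then for every policy $u$, state $y$ and $f\in\mathcal V$, some $i\in I(u)$ satisfies
$$\mu_i^\top f\le\alpha f(y)+(1-\alpha)c^\top f .$$

**Proof:** Otherwise (11) holds for some $b>c^\top f$. Lemma 9 then gives a feasible point with negative objective value in an MDP with $J^*=0$. ∎

**Proof of Theorem 5(c):** If $I(u)$ is empty for some $u$, Lemma 9 makes $-t\mathbf 1$ feasible for small $t>0$.

Suppose instead that every $I(u)$ is nonempty. Since $c>0$, the set $\{f\in\mathcal C:c^\top f=1\}$ is compact, and it contains a positive multiple of every nonzero element of $\mathcal C$. There are finitely many policies. So $\Lambda\ge1$ implies that some $u$ and some $f$ in this set satisfy $\min_{i\in I(u)}\mu_i^\top f\ge1-\alpha$. Then (11) holds with $b=1$ and with $y$ a zero of $f$. For small $t>0$, the vector $t(f-\mathbf 1)$ is nonzero, feasible, and has objective value $0$.

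In both cases a nonzero feasible point has objective value at most that of $J^*=0$. Hence the program is unbounded or has a nonzero solution. A nonzero solution has positive error, because $c>0$. ∎

### A.4 The number of constraints

**Lemma 11.** Let $\theta\in(0,\frac12]$ and $\gamma=\theta^2(1-\beta)/2$. Suppose that $\nu\ge0$, $\nu^\top\psi=1$, and
$$\min_{s\in S_0}\frac{f(s)}{\psi(s)}\le\gamma\,\nu^\top f\qquad\text{for all }f\in\mathcal C.\tag{12}$$
Then the RLP on $S_0$ with weights $c'=c+\theta(c^\top\psi)\nu$ has a solution, and every solution satisfies (8).

**Proof:** We have $c'^\top\psi=(1+\theta)c^\top\psi$, so $\langle f\rangle_{c'}\ge\frac\theta2\nu^\top f$ for $f\in\mathcal C$. The RLP keeps every action at each state of $S_0$. Hence (12) shows that its covering index is at most $\theta$. Theorem 5(a) is homogeneous in the weights, so it applies to $c'$. Since $c\le c'$,
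$$\|J^*-\hat J\|_{1,c}\le\|J^*-\hat J\|_{1,c'}\le\frac{2(1+\theta)(3+\theta)}{1-\theta}\cdot\frac{(c^\top\psi)\,\epsilon}{1-\beta}.$$
The first factor on the right equals $6+\theta\frac{14+2\theta}{1-\theta}$, which is at most $6+30\theta$. ∎

We use the following published result.

**Theorem 12** (Naszódi, Nazarov and Ryabogin [13]). There is an absolute constant $C_0\ge1$ with the following property. For every convex body $K\subset\mathbb R^D$ with centroid $z$ and every $\gamma\in(0,\frac12)$, some polytope $Q$ with at most $C_0^D\gamma^{-(D-1)/2}$ vertices satisfies $z+(1-\gamma)(K-z)\subseteq Q\subseteq K$.

**Proof of Theorem 6(a):** Let $v_s=\phi(s)/\psi(s)$ and $K=\operatorname{conv}\{v_s:s\in S\}$. Since $\psi\in\mathcal V$, these points lie in an affine hyperplane, so $D=\dim K\le k-1$. Write the centroid of $K$, taken in its affine hull, as a convex combination $z=\sum_s\sigma(s)v_s$. Set $\nu(s)=\sigma(s)/\psi(s)$, so that $\nu^\top\psi=1$.

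If $D=0$, then $\mathcal C=\{0\}$ and any single state satisfies (12). Otherwise apply Theorem 12 in the affine hull of $K$, with $\gamma$ as in Lemma 11. By Carathéodory's theorem [15], each vertex of $Q$ is a convex combination of at most $k$ points $v_s$. Let $S_0$ be the set of all states used in these combinations. Since $k\ge3$, a suitable absolute constant $C$ gives
$$|S_0|\le kC_0^{k-1}\gamma^{-(k-2)/2}\le\Big(\frac C{\theta^2(1-\beta)}\Big)^{(k-2)/2}.$$

Let $f=\Phi r\in\mathcal C$ vanish at $y$. The point $(1-\gamma)v_y+\gamma z$ lies in $Q$, and hence in $\operatorname{conv}\{v_s:s\in S_0\}$. Its inner product with $r$ is $\gamma\nu^\top f$, while $r^\top v_s=f(s)/\psi(s)$. This proves (12), and Lemma 11 applies. ∎

**Proof of Theorem 6(b):** We adapt the usual packing argument for polytope approximation. Let $p=k-2$ and $\rho=4\sqrt{1-\alpha}$. Let $S$ be a maximal subset of the Euclidean unit ball of $\mathbb R^p$ whose pairwise distances exceed $\rho$. The closed balls of radius $\rho$ about its points cover the unit ball, so $|S|\ge\rho^{-p}$. Use the $k$ features $\phi(x)=(1,x,\|x\|_2^2)$.

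For $y\in S$, the function $f_y(x)=\|x-y\|_2^2$ lies in $\mathcal V$, vanishes at $y$, and is at most $4$. Fix a constant policy $u$. Corollary 10 gives an $i\in I(u)$ with $\mu_i^\top f_y\le4(1-\alpha)$. By Jensen's inequality, the mean of $\mu_i$ is within distance $\rho/2$ of $y$. Different states $y$ therefore need different indices $i$, and $|I(u)|\ge|S|$. The sets $I(u)$ of the $d$ constant policies are disjoint, so $m\ge d\rho^{-p}$. ∎

**Proof of Theorem 6(c):** Let $p=k-2$, $L=\lceil(p(1-\alpha))^{-1/2}\rceil$ and $S=\{0,\dots,L-1\}^p$. Use the same features and functions $f_y$ as above. One action is "stay". The other $2p$ actions increase or decrease one coordinate by $1$, and have no effect when the move would leave $S$.

For $y\in S$, let $u_y$ choose "stay" at $y$, and move one coordinate towards $y$ at every other state. Put $J=f_y-(1-\alpha)^{-1}\mathbf 1$. Then $J<0$ everywhere, because $p(L-1)^2<(1-\alpha)^{-1}$. If $x\ne y$ has successor $x'$ under $u_y$, then $f_y(x)\ge f_y(x')+1$, and so
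$$(J-\alpha P_{u_y}J)(x)=f_y(x)-\alpha f_y(x')-1\ge0 .$$

Suppose that no $i\in I(u_y)$ has $\mu_i(y)>0$. Then Lemma 9 gives a feasible point with negative objective value, which contradicts consistency for this kernel. Hence some $i\in I(u_y)$ has $w_i(y,\text{stay})>0$. This index does not belong to $I(u_{y'})$ for any $y'\ne y$, since $u_{y'}(y)$ is not "stay". Therefore $m\ge L^p$. ∎

### A.5 Polynomial features

We use two classical inequalities [3], both in the supremum norm. A polynomial $f$ of degree at most $k$ satisfies $\|f'\|\le(2k^2/N)\|f\|$ on $[0,N]$ (Markov). A trigonometric polynomial $G$ of degree at most $k$ satisfies $\|G'\|\le k\|G\|$ (Bernstein). The proof of (13) below uses a weak form of an inequality of Fejér [8]. The step after it adapts the Chebyshev grid argument of Ehlich and Zeller [7] to integer nodes.

**Proof of Theorem 7(a):** Let $f\in\mathcal C$, regarded as a polynomial of degree less than $k$, and let $R=\max_{s\in S}f(s)$. Every point of $[0,N]$ is within $\frac12$ of a state. Markov's inequality therefore gives
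$$\|f-R/2\|\le R/2+(k^2/N)\|f-R/2\|,$$
so $\|f-R/2\|\le R$. By the same inequality, rounding a point of $[0,N]$ to a nearest integer changes $f$ by at most $\xi=k^2R/N\le R/(8k)$.

It follows that $G(\omega)=f(x(\omega))+\xi$ is a nonnegative cosine polynomial of degree less than $k$. Its mean $a_0$ equals its average over the angles $(2j-1)\pi/(2k)$, $j=1,\dots,k$, so $a_0\le\nu^\top f+2\xi$. Since $G\ge0$, each of its $2k-1$ complex Fourier coefficients has modulus at most $a_0$. Therefore
$$R\le\max G\le2k\,\nu^\top f+R/2,\qquad\text{and so}\qquad R\le4k\,\nu^\top f.\tag{13}$$

Let $y\in S$ be a zero of $f$. If $y\in S_0$, then (12) holds for $f$. Otherwise there is a $j$ with
$$s_-=\lceil x(j\pi/L)\rceil<y<\lfloor x((j+1)\pi/L)\rfloor=s_+ .$$
Since $f(s_\pm)\ge0=f(y)$, the minimum of $f$ on the real interval $[s_-,s_+]$ is attained at an interior point $x(\omega_0)$, with $\omega_0\in(0,\pi)$. There $f\le0$ and $G'(\omega_0)=0$. One of the two states $s_\pm\in S_0$ has its angle within $\pi/(2L)$ of $\omega_0$.

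Applying Bernstein's inequality twice to $f(x(\omega))-R/2$ gives $|G''|\le k^2R$. Taylor's formula and (13) now yield
$$\min_{s\in S_0}f(s)\le\frac{\pi^2k^2R}{8L^2}\le\frac{5k^3}{L^2}\,\nu^\top f\le\frac{\theta^2(1-\alpha)}2\,\nu^\top f .$$
This is (12), and Lemma 11 completes the proof. ∎

**Lemma 13.** Let $k\ge4$ and $\ell=\lceil k/3\rceil$. There are nonnegative cosine polynomials $G_t(\omega)$, $t\in[0,\pi]$, of degree less than $k$ and jointly continuous in $(t,\omega)$, such that:

(i) $G_t(t)=0$;

(ii) $\int_0^\pi G_t(\omega)\,dt\le3\pi$ for every $\omega$;

(iii) $G_t(\omega)\ge\frac1{3200}\min\{1,\ell^3(\omega-t)^2\}$ for $\omega\in[0,\pi]$ and $t\in[\frac\pi4,\frac{3\pi}4]$.

**Proof:** Consider the normalized Fejér kernel
$$F(v)=\Big(\frac{\sin(\ell v/2)}{\ell\sin(v/2)}\Big)^2=\frac1{\ell^2}\sum_{i,j=1}^\ell\cos((i-j)v).$$
It is even, has degree $\ell-1$ and mean $1/\ell$, and satisfies $0\le F\le1=F(0)$. Define
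$$G_t(\omega)=\big(1-F(\omega-t)\big)\big(1-F(\omega+t)\big)\big(1+\ell F(\omega-t)+\ell F(\omega+t)\big).$$
This function is nonnegative, is even in $\omega$, and has degree at most $3(\ell-1)<k$. Property (i) is immediate. The first two factors are at most $1$, and the third integrates to $3\pi$ over $t\in[0,\pi]$. This gives (ii).

For (iii), note that $\ell\ge2$. We first show that
$$1-F(v)\ge\tfrac1{40}\min\{1,\ell^2v^2\}\qquad\text{for }|v|\le\pi.\tag{14}$$
For $|v|\le\pi/\ell$, use $1-\cos w\ge2w^2/\pi^2$ on $[-\pi,\pi]$ together with $\ell^{-2}\sum_{i,j}(i-j)^2=(\ell^2-1)/6\ge\ell^2/8$. These give $1-F(v)\ge\ell^2v^2/(4\pi^2)$. For $\pi/\ell\le|v|\le\pi$, we have $F(v)\le(\ell\sin(\pi/(2\ell)))^{-2}\le\frac12$. This proves (14).

Treating the cases $F(v)\le\frac12$ and $F(v)>\frac12$ separately, we deduce that
$$(1-F(v))(1+\ell F(v))\ge\tfrac1{80}\min\{1,\ell^3v^2\}\qquad\text{for }|v|\le\pi .$$
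Apply this with $v=\omega-t$. In the range of (iii), $\omega+t$ is at distance at least $\pi/4$ from $2\pi\mathbb Z$, so (14) gives $1-F(\omega+t)\ge\frac1{40}$. Multiplying the two bounds gives (iii). ∎

**Proof of Theorem 7(b):** Define $\omega_s\in[0,\pi]$ by $x(\omega_s)=s$, and put $f_t(s)=G_t(\omega_s)$. A cosine polynomial is a polynomial of the same degree in $\cos\omega$, so $f_t\in\mathcal V$. By (ii), the set of $t\in[0,\pi]$ with $c^\top f_t>12$ has measure at most $\pi/4$. Hence
$$Z=\{t\in[\pi/4,3\pi/4]:\ c^\top f_t\le12\}$$
has measure at least $\pi/4$.

The angles $\omega_s$ become dense in $[0,\pi]$ as $N\to\infty$, and $G_t$ does not depend on $N$. By (i) and uniform continuity, for $N$ sufficiently large every $t$ has a state $y$ with $f_t(y)\le1-\alpha$.

Fix a constant policy $u$. For each $t\in Z$, Corollary 10 gives an index $i(t)\in I(u)$ with $\mu_{i(t)}^\top f_t\le13(1-\alpha)$. Put $\kappa=39\cdot3200\,(1-\alpha)$ and $w=\sqrt{\kappa/\ell^3}$, and choose $\alpha_0$ so that $\kappa<1$. By (iii), $f_t(s)\ge39(1-\alpha)$ whenever $|\omega_s-t|>w$. Since $f_t\ge0$, the distribution $\mu_{i(t)}$ gives mass at least $\frac23$ to $\{s:|\omega_s-t|\le w\}$.

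Two points of $Z$ with the same index are therefore at most $2w$ apart, which gives $|I(u)|\ge\pi/(8w)$. Summing over the $d$ constant policies and using $\ell\ge k/3$, we obtain
$$m\ge\frac{\pi d\,\ell^{3/2}}{8\sqrt\kappa}\ge\frac{c_0\,d\,k^{3/2}}{\sqrt{1-\alpha}}$$
for an absolute constant $c_0>0$. ∎

**Proof of Remark 2:** Fix a policy and a state $y\ne0$. For $\tau>0$, the function $f(s)=(s-y)^2(s^2+\tau)$ lies in $\mathcal V$. Corollary 10 gives an index $i$ with $\mu_i^\top f\le(1-\alpha)\tau y^2$. There are finitely many indices, so one of them works along a sequence $\tau\to0$. Its distribution $\mu_i$ must be supported on $\{0,y\}$ and must satisfy $\mu_i(0)\le1-\alpha$. Thus $\mu_i(y)>0$, and the $n-1$ nonzero states require distinct indices. ∎
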